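# The False Alarm Frontier of Nearest Neighbor Conformal Warning Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest neighbor conformal warning system has a guaranteed miss rate under any dissimilarity measure. This invites tuning the dissimilarity until false alarms are as rare as under the likelihood ratio test. We determine how far such tuning can go. We consider all scores that read only the $j$ nearest unsafe states, under any dissimilarity or representation chosen without unsafe data, and with any data-dependent cutoff. For piecewise constant likelihood ratios with randomly arranged pieces, we prove a finite-sample lower bound on the per-state false alarm rate. For densities on $\mathbb R^p$, a closed-form conformal region built from locally scaled balls attains this bound in the limit of many samples and many pieces. We then find the best large-sample guarantee over all densities whose optimal false alarm rate, at a fixed miss rate, is at most $\eta$. As $\eta\to0$ it has order $\eta^{j/(j+1)}$, and for one neighbor it is $(1+o(1))\sqrt{\eta/e}$. In contrast, the unsafe-safe score of Feldman et al. can do worse than alerting at random when safe samples sufficiently outnumber unsafe ones.

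## I. Introduction

A robot's warning system must catch failures, but it must also stay quiet during safe operation. Feldman, Vincent, Adang, Low, and Schwager [1] give a simple way to meet the first requirement. They collect $N$ error states flagged by a human and alert whenever the robot comes close to one of them. The cutoff is calibrated on the same $N$ states. The miss rate is then at most a prescribed $\epsilon$, however closeness is measured.

For the second requirement, [1] proposes two ways to improve the dissimilarity. One subtracts the squared distance to the nearest safe state, and is motivated heuristically as an approximate likelihood ratio test. The other measures distance in a learned representation. Both are assessed experimentally. We ask what the best possible choice could guarantee.

The obstruction is easy to describe for a fixed metric. Let $L$ be the ratio of unsafe to safe density at a state. The smallest ball about that state containing $j$ error states has safe probability roughly $\Gamma_j/(NL)$, where $\Gamma_j$ is a Gamma random variable. The neighbors thus reveal $L$ only up to multiplicative noise, and this noise does not shrink with $N$.

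It is less clear that no other design avoids this noise. The dissimilarity may be asymmetric and may change with $N$. One error state may be the nearest neighbor of most of the space, so the distribution of scores need not concentrate. The cutoff is also chosen after the scores are seen. We prove that none of this freedom helps in the worst case.

Our contributions are the following.

- We prove a false alarm lower bound for all scores that use the $j$ nearest error states and are designed with few or no unsafe samples. It holds on average over arrangements of a piecewise constant likelihood ratio, even if the safe distribution is known and an oracle picks the cutoff.
- For densities on $\mathbb R^p$, we attain the bound asymptotically. The region keeps the finite-sample miss guarantee and needs no held-out error states.
- We compute the resulting large-sample minimax false alarm rate, exactly when the optimal rate is small. We also show that the unsafe-safe score of [1] can be far worse.

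For example, take $\epsilon=0.1$, twenty safe samples per error state, and densities whose optimal false alarm rate is at most $1\%$. The best large-sample guarantee with one neighbor is about $6.6\%$. The unsafe-safe score can approach $99.9\%$.

## II. Literature Review

We discuss limits of nearest neighbor rules, then the choice of dissimilarity, and then false alarms under a miss constraint.

### A. Limits of Nearest Neighbor Rules

Cover and Hart [2] bound the limiting error of the nearest neighbor classifier by twice the Bayes error. Devroye [3] gives refined bounds for a fixed number of neighbors, and Stone [4] proves consistency when this number grows suitably. These results analyze a given rule under a given metric. Our lower bound holds over all dissimilarities, all functions of the neighbors, and all cutoffs. It also shows that at a fixed miss rate there is no constant-factor analogue of [2].

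Our class of scores is modeled on the local rules of Rogers and Wagner [5] and Devroye and Wagner [6]. We borrow their observation that deleting a random small part of the data rarely changes a list of neighbors. Labeling cells at random is a standard device for lower bounds [7]. It is usually applied with too little data to learn the labels exactly. Here $N$ may tend to infinity with the cells fixed, so the difficulty comes only from the form of the score.

### B. Choosing the Dissimilarity

Metrics for nearest neighbor classification have been optimized analytically [8] and learned from labeled data [9]. Wang, Neskovic, and Cooper [10] divide the distance to a training point by that point's distance to the other class. Our matching construction uses their idea with the $m$th nearest safe state in place of the first. It is also related to classical adaptive density estimates [11], [12]. We claim no novelty for this rescaling. What we add is that no other dissimilarity has a better worst case.

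### C. False Alarms at a Guaranteed Miss Rate

Luo et al. [13] calibrate robot warning systems from a given safety score. Neyman–Pearson classification [14], [15] and conformal set-valued classification [16] approach the optimal trade-off by empirical risk minimization or consistent estimation. Nearest neighbor regions are known to approach population targets when the number of neighbors grows with the sample [17], [18]. We study the cost of keeping that number fixed, as in [1]. We know of no earlier false alarm lower bound that is uniform over dissimilarities.

## III. Overview of Nearest Neighbor Conformal Prediction

Let $D=(x_1,\dots,x_N)$ be IID error states from a distribution $F$, and let $d(x',x)$ be a real-valued dissimilarity. The method of [1] uses the score $s(D;x)=\min_i d(x_i,x)$. It computes

$$\alpha_i=s(D\setminus x_i;x_i),\qquad k=\lceil (N+1)(1-\epsilon)\rceil,\qquad r=\alpha_{(k)},\tag{1}$$

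where $\alpha_{(k)}$ is the $k$th smallest value and $k\le N$. It alerts on the suspected unsafe region

$$C=\{x\mid s(D;x)\le r\}.\tag{2}$$

By [1, Theorem V.1], a new error state lies in $C$ with probability at least $1-\epsilon$. Given safe states $D_G=(y_1,\dots,y_M)$, the unsafe-safe score is the special case

$$s(D;x)=\min_i\|x_i-x\|^2-\min_i\|y_i-x\|^2.\tag{3}$$

## IV. Problem Setting

States lie in a standard Borel space $\mathcal X$, all functions are measurable, and $0<\epsilon<1$. The safe states $D_G$ are IID from $G$ and independent of $D$. A random region $C$ has miss rate and false alarm rate

$$\mathrm{Miss}=\mathbb E\,F(\mathcal X\setminus C),\qquad \mathrm{FA}=\mathbb E\,G(C).$$

If $G$ is the law of a state picked from a random safe trajectory, then lower bounds on $\mathrm{FA}$ also apply to the probability of an alert somewhere along that trajectory.

Our benchmark is the best test that knows both distributions:

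$$\eta^*(\epsilon)=\min\Big\{\int\phi\,dG\ \Big|\ 0\le\phi\le1,\ \int(1-\phi)\,dF\le\epsilon\Big\}.$$

Let $L$ be the density, with respect to $G$, of the absolutely continuous part of $F$. By the Neyman–Pearson lemma, the minimum is attained by thresholding $L$, with randomization only at the threshold.

**Definition IV.1 (Local Score).** A score is *$j$-local* if

$$s(D;x)=h\big(x,x_{(1)},\dots,x_{(j)}\big),$$

where $x_{(1)},\dots,x_{(j)}$ are the first $j$ states of $D$ in increasing order of $d(\cdot,x)$, with ties broken by index. The real-valued functions $d$ and $h$ may depend on $N$, $G$, $D_G$, and independent randomness. They may also depend on a separate IID sample of $n\ge0$ held-out states from $F$. They may not otherwise depend on $F$ or $D$.

Every nearest neighbor score in [1] has this form with $j=1$. This includes Eq. (3) and its versions in a representation that is pretrained or fitted to safe data. Ratios of nearest neighbor distances are also $1$-local. Sums of the $j$ smallest distances and votes among the $j$ nearest states of $D\cup D_G$ are $j$-local.

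Let $\Gamma_j$ be a sum of $j$ independent standard exponential variables, and write

$$P_j(u)=\Pr[\Gamma_j\le u]=\Pr[\mathrm{Poisson}(u)\ge j].$$

**Definition IV.2 (Frontier).** For $t\ge0$, let

$$A(t)=\int P_j(tL)\,dG,\qquad B(t)=\int L\,\big(1-P_j(tL)\big)\,dG.$$

Set $t_\epsilon=\inf\{t\ge0\mid B(t)\le\epsilon\}$. The *$j$-neighbor frontier* is $\eta_j(\epsilon)=A(t_\epsilon)$.

Both $A$ and $B$ are continuous. Unless $B$ vanishes identically, it decreases strictly to zero. The frontier depends only on the law of $L$ under $G$. For $j=1$, it describes a test that alerts with probability $1-e^{-tL}$ where the optimal test would use a sharp threshold.

## V. The False Alarm Frontier

### A. Main Results

We first describe the hard instances. Split $\mathcal X$ into $K$ cells, each of $G$-probability $1/K$. A *profile* is a finite list of values $l_a>0$ and rational weights $w_a>0$ with

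$$\sum_a w_a=\sum_a w_al_a=1.$$

Assume that each $Kw_a$ is an integer. A *labeling* gives label $a$ to exactly $Kw_a$ cells. It defines $F$ by setting $dF/dG=l_a$ on those cells. Let $\mathcal F_K$ be the resulting finite family.

All members of $\mathcal F_K$ share the same $\eta^*(\epsilon)$ and $\eta_j(\epsilon)$, and these values do not depend on $K$. The designer of the score may know the cells and the profile. Only the labeling is hidden. Proofs of the theorems are in the Appendix.

**Theorem V.1 (Lower Bound for All Local Scores).** *Fix a profile, $j$, and $\epsilon$. There are constants $c,C_0>0$, depending only on these, with the following property. Take any $G$ and $K$ as above, any $N\ge j$, and any $j$-local score designed with $n$ held-out error states. Let $r$ in Eq. (2) be any random cutoff, which may depend on all the data and on $F$. Then, with bars denoting averages over labelings,*

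$$\overline{\mathrm{FA}}+c\,\big(\overline{\mathrm{Miss}}-\epsilon\big)\ \ge\ \eta_j(\epsilon)-C_0\Big(N^{-1/2}+K^{-1/3}+\frac nK\Big).\tag{4}$$

No relation between $N$ and $K$ is required. The bound therefore persists when $D$ is large enough to identify the labeling with near certainty.

**Corollary V.1.1 (No Local Score Is Universally Optimal).** *Fix $j$, $n$, $\epsilon$, and a profile with at least two distinct values. For all sufficiently large $K$, the following holds. If a sequence of $j$-local scores and cutoffs has $\mathrm{Miss}\le\epsilon$ throughout $\mathcal F_K$, then some fixed $F\in\mathcal F_K$ has $\limsup_{N\to\infty}\mathrm{FA}>\eta^*(\epsilon)$.*

*Proof.* The test $P_j(t_\epsilon L)$ has miss rate $\epsilon$ and randomizes at two distinct values of $L$. It is therefore not optimal, so $\eta_j(\epsilon)>\eta^*(\epsilon)$. Choose $K$ so that $C_0(K^{-1/3}+n/K)$ is smaller than this gap. The claim follows from Eq. (4), since $\mathcal F_K$ is finite. ∎

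### B. Attaining the Frontier in Closed Form

Now let $\mathcal X=\mathbb R^p$. Let $R(x)$ be the distance from $x$ to its $m$th nearest state in $D_G$, and set

$$d(x',x)=\frac{\|x-x'\|}{R(x')},\qquad s(D;x)=\text{the $j$th smallest of }d(x_1,x),\dots,d(x_N,x).\tag{5}$$

Calibrate $r$ by Eq. (1). The region $C$ consists of the points lying in at least $j$ of the balls with centers $x_i$ and radii $rR(x_i)$. For $j=1$ it is a union of balls, a shape that [1] uses for avoidance constraints.

**Theorem V.2 (Matching Construction).** *Let $F$ and $G$ have Lebesgue densities on $\mathbb R^p$, and fix $j$. The region given by Eqs. (1), (2), and (5) has $\mathrm{Miss}\le\epsilon$ whenever $N>j$ and $k\le N$. If $N,M\to\infty$ with*

$$m\to\infty,\qquad m/M\to0,\qquad Nm/M\to\infty,$$

*then $\mathrm{FA}\to\eta_j(\epsilon)$.*

The choice $m=\lceil\sqrt M+M/\sqrt N\rceil$ works for any relative growth of $N$ and $M$. No smoothness is needed. In particular, $\eta_j(\epsilon)$ in Eq. (4) cannot be replaced by a larger number.

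## VI. Worst-Case Warning System Guarantees

### A. The Best Possible Guarantee

Fix $p$ and a sequence $M=M_N\to\infty$. A *design* is a sequence of $j$-local scores with $n=0$, together with cutoffs, such that $\limsup_N\mathrm{Miss}\le\epsilon$ for every pair of densities on $\mathbb R^p$. For $0<\eta<1$, define

$$W_j(\epsilon,\eta)=\inf_{\text{designs}}\ \ \sup_{(F,G):\ \eta^*(\epsilon)\le\eta}\ \ \limsup_{N\to\infty}\mathrm{FA},$$

where the supremum is over pairs of densities. This quantity is governed by an optimization over two scalars:

$$\Phi_j(\eta)=\sup_{u,v\ge0}\Big\{(1-\eta)P_j(u)+\eta P_j(v)\ \Big|\ (1-\eta)\,uP_j(u)\le\eta\,v\big(1-P_j(v)\big)\Big\}.\tag{6}$$

**Theorem VI.1 (Minimax False Alarm Rate).** *The following hold in every dimension $p$.*

*(a) For all $j,\epsilon,\eta$, the design of Theorem V.2 gives $W_j(\epsilon,\eta)\le\Phi_j(\eta)$.*

*(b) There is $\epsilon_0(j,\eta)>0$ such that $W_j(\epsilon,\eta)=\Phi_j(\eta)$ whenever $\epsilon<\epsilon_0(j,\eta)$. For fixed $j$, $\epsilon_0(j,\eta)\to1$ as $\eta\to0$.*

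*(c) Let $\kappa_j=\max_{v\ge0}v(1-P_j(v))$. For fixed $j$ and $\epsilon$, as $\eta\to0$,*

$$W_j(\epsilon,\eta)=(1+o(1))\Big(\frac{\kappa_j^{\,j}}{j!}\Big)^{1/(j+1)}\eta^{j/(j+1)}.$$

*In particular, $W_1(\epsilon,\eta)=(1+o(1))\sqrt{\eta/e}$.*

*(d) For all $j\ge1$, $\epsilon\le1/3$, and $\eta\le1/2$,*

$$\tfrac1{60}\,\eta^{j/(j+1)}\ \le\ W_j(\epsilon,\eta)\ \le\ 4\,\eta^{j/(j+1)}.$$

Evaluating Eq. (6) gives $\Phi_1(0.01)\approx0.066$, with $\epsilon_0\approx0.84$. In the range of part (d), a guarantee within a constant factor of $\eta$ requires order $\log(1/\eta)$ neighbors, and that many suffice.

The hard instances contain a rare failure mode, of probability $\epsilon$, that is spread across almost all safe states. The benchmark test spends its whole miss budget on ignoring this mode. A local score also misses a few failures elsewhere because of the Gamma noise. It must compensate by covering part of the diffuse mode, which causes many false alarms.

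**Remark.** The square root comes from comparing at the same miss rate. Against a benchmark with half the miss budget, the loss is bounded:

$$\eta_1(\epsilon)\le(1+1/e)\,\eta^*(\epsilon/2).$$

To see this, let $\phi$ attain $\eta'=\eta^*(\epsilon/2)$ and suppose $t=t_\epsilon>0$. Since $Le^{-tL}\le1/(et)$, we have $\epsilon=B(t)\le\epsilon/2+\eta'/(et)$. Hence $A(t)\le\eta'+t\int(1-\phi)L\,dG\le\eta'+t\epsilon/2\le\eta'+\eta'/e$.

### B. The Unsafe-Safe Score

The score in Eq. (3) uses one additive margin throughout the state space. A margin calibrated where data are sparse can swallow a compact safe region.

**Theorem VI.2 (Failure of the Unsafe-Safe Score).** *Let $M/N\to\rho\in(0,\infty)$, and let $0<\eta<1$ satisfy $\rho\eta/(1+\rho\eta)>\epsilon$. For every $p$ and $\delta>0$, there are densities on $\mathbb R^p$ with $\eta^*(\epsilon)\le\eta^*(\epsilon/2)\le\eta$ for which Eqs. (1)–(3) give*

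$$\liminf_{N\to\infty}\mathrm{FA}\ \ge\ 1-\eta\epsilon-\delta.$$

For small $\delta$ this exceeds $1-\epsilon$, the false alarm rate of a coin toss with miss rate $\epsilon$. Large $\rho$ is natural in [1], since an unsafe trajectory supplies one error state while a safe trajectory supplies many safe states. The miss guarantee of [1] is unaffected.

## VII. Conclusion

Choosing the dissimilarity can improve a nearest neighbor warning system greatly, but only up to an explicit frontier. Scaling each ball by a distance to the safe data reaches that frontier asymptotically. In the worst case, no representation learned from safe data and no recalibration of the cutoff goes further. Passing the frontier requires more neighbors, or the use of unsafe data in designing the score itself.

## VIII. Limitations

The lower bound is a worst-case statement. A representation that encodes correct prior knowledge of the failures can beat the frontier on a particular task. So can one trained on enough held-out error states, which is why Eq. (4) contains the term $n/K$.

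The matching upper bound is asymptotic and assumes IID safe states with a density. It gives no rate, and so does not rank methods at the sample sizes used in the experiments of [1]. It also controls false alarms per state. A matching bound per trajectory would need assumptions on the dynamics.

## Appendix: Proofs

For a profile, let $L$ equal $l_a$ with probability $w_a$, and put $T=\Gamma_j/L$ with $\Gamma_j$ independent of $L$. Then

$$\mu(t):=\mathbb E[L\mid T=t]=\frac{\sum_aw_al_a^{j+1}e^{-tl_a}}{\sum_aw_al_a^{j}e^{-tl_a}}.$$

The derivative of $\mu$ is minus a variance, so $\mu$ is nonincreasing. Since $B(0)=1$, we have $t_\epsilon>0$ and $B(t_\epsilon)=\epsilon$. Set

$$c=1/\mu(t_\epsilon),\qquad b=\max_a|1-cl_a|,\qquad V_*=\eta_j(\epsilon)-c(1-\epsilon).$$

**Lemma A.1 (One Cell).** *Let $\nu$ be a finite measure on $\mathcal X$. Given $L$, draw a Poisson process with intensity $L\nu$ and give its points independent uniform marks. Order the points by a fixed real function on $\mathcal X$, breaking ties by mark. Let $Z\in\{0,1\}$ be a function of the first $j$ marked points, or of all of them if there are fewer. Then $\mathbb E[(1-cL)Z]\ge V_*$.*

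*Proof.* Let $\tilde\nu=\nu\otimes\mathrm{Unif}[0,1]$. Map each marked point to the $\tilde\nu$-measure of its predecessors. The marks remove atoms from the ordering, so this map sends $\tilde\nu$ to Lebesgue measure on $[0,\nu(\mathcal X)]$.

We may therefore generate the process as follows. Draw arrivals $T_1<T_2<\cdots$ at rate $L$ on $[0,\infty)$, and discard those beyond $\nu(\mathcal X)$. Draw each remaining marked point from the conditional distribution of $\tilde\nu$ given its arrival time. This last step does not involve $L$.

Given $T_j$, the earlier arrivals are uniform order statistics on $[0,T_j]$, whatever the value of $L$. Hence $\Pr[Z=1\mid L,T_j]=\phi(T_j)$ for some function $0\le\phi\le1$. The pair $(L,T_j)$ has the law of $(L,T)$.

The factor $1-c\mu(t)$ is nonpositive for $t\le t_\epsilon$ and nonnegative afterwards. Therefore

$$\mathbb E[(1-cL)Z]=\mathbb E[(1-c\mu(T))\phi(T)]\ge\mathbb E\big[(1-cL)\mathbb 1[T\le t_\epsilon]\big]=A(t_\epsilon)-c(1-B(t_\epsilon))=V_*.\qquad∎$$

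### A. Proof of Theorem V.1

Draw the labeling uniformly at random, and let $L(x)$ be the value assigned to the cell of $x$. Implied constants depend only on the profile, $j$, and $\epsilon$. We may assume $n\le K\min_aw_a/2$, since otherwise Eq. (4) holds trivially for large $C_0$. We call the $j$ nearest error states of $x$ its *list*.

**Step 1: Removing the design data and the cutoff.** Condition on everything used to design $d$ and $h$, and on the labels of the cells that contain held-out states. Call the other $K'\ge K-n$ cells *free*.

The likelihood of the held-out states depends only on the labels we conditioned on. The labels of the free cells are therefore still uniformly arranged. Label $a$ occurs on $K_a$ of them, where $Kw_a-n\le K_a\le Kw_a$.

Let $G'$ be $G$ conditioned on the free cells, and define

$$V=\inf_{r\in[-\infty,\infty]}\int(1-cL(x))\,\mathbb 1[s(D;x)\le r]\,dG'(x).$$

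Taking $r=-\infty$ shows that $V\le0$. Every cutoff thus satisfies

$$G(C)+cF(\mathcal X\setminus C)=c+\int_C(1-cL)\,dG\ \ge\ c+\frac{K'}KV-\frac{bn}K\ \ge\ c+V-\frac{bn}K.$$

It suffices to prove, under our conditioning, that

$$\mathbb EV\ge V_*-O\big(N^{-1/2}+K^{-1/3}+n/K\big).\tag{7}$$

From now on, we break ties by independent uniform marks. This leaves the law of $V$ unchanged, because sorting an IID sample by independent marks gives an IID sample. We define the score to be $0$ if there are fewer than $j$ points. In that case the list consists of all the points.

**Step 2: Making the sample size Poisson.** Let $N'\sim\mathrm{Poisson}(N)$. Compare the first $N$ and the first $N'$ terms of one IID marked sequence from $F$.

Fix $x$. By exchangeability, each member of its list in the larger sample is absent from the smaller sample with probability at most $|N'-N|/N$, given $N'$. The two scores at $x$ therefore differ with probability at most $j\,\mathbb E|N'-N|/N\le j/\sqrt N$.

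Changing the score on a set of $G'$-measure $z$ changes $V$ by at most $bz$. So we may replace $D$ by a Poisson process of intensity $NL(x)\,G(dx)$, at a cost of $bj/\sqrt N$ in Eq. (7).

**Step 3: Making the labels independent.** Give the free cells IID labels $\lambda'$ with probabilities $w_a$, and let $K_a'$ be the label counts. For each $a$ with $K'_a>K_a$, select $K'_a-K_a$ cells of that label uniformly at random. Relabel the selected cells uniformly at random so that the counts become $K_a$. Call the result $\lambda$, and call the selected cells *changed*.

This construction is invariant under permutations of the free cells. Hence $\lambda$ is a uniform arrangement, independent of the counts $K'_a$. Moreover,

$$\sigma:=\sum_a\frac{\mathbb E|K'_a-K_a|}{K_a}\le\sum_a\frac{\sqrt K+n}{K_a}=O\big(K^{-1/2}+n/K\big).$$

Given $\lambda$, a free cell with label $a$ is changed with probability $\mathbb E(K_a-K'_a)_+/K_a\le\sigma$. Given $\lambda'$, any cell is changed with probability at most $\sum_a|K'_a-K_a|/K_a$, which has mean $\sigma$.

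Generate the Poisson processes for $\lambda$ and $\lambda'$ so that they agree outside the changed cells. The intensity for $\lambda'$ need not have total mass $N$. Given its own labeling, each process is independent of the set of changed cells. For fixed $x$, each of the two lists therefore meets a changed cell with probability at most $j\sigma$. If neither does, the lists coincide.

The changed cells themselves have expected $G'$-measure at most $\sigma$, and the two integrands defining $V$ differ by at most $2b$ there. So replacing $\lambda$ by $\lambda'$ changes $\mathbb EV$ by at most $b(2j+2)\sigma$. After this replacement the free cells, each with its label and its points, are independent.

**Step 4: Probing a few cells.** Let $q=\lceil (K')^{2/3}\rceil$. Independently of the data, choose $q$ distinct free cells uniformly at random. Draw $X_i$ from $G$ conditioned on the $i$th chosen cell, and put $L_i=L(X_i)$. Each $X_i$ has law $G'$. An expected infimum is at most the infimum of the expectations, so

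$$\mathbb EV\ge\mathbb E\inf_r\frac1q\sum_{i=1}^q(1-cL_i)\,\mathbb 1[s(D;X_i)\le r].$$

Let $s_i$ be the score of $X_i$ after deleting all points in the other $q-1$ chosen cells. Given the data and $X_i$, those cells form a uniform subset of the other free cells. They meet the list of $X_i$ with probability at most $jq/K'$. Writing $Y_i(r)=(1-cL_i)\mathbb 1[s_i\le r]$, we obtain

$$\mathbb EV\ge\mathbb E\inf_r\frac1q\sum_{i=1}^qY_i(r)-\frac{bjq}{K'}.\tag{8}$$

**Step 5: Controlling all cutoffs at once.** Condition on the chosen cells, on $X_1,\dots,X_q$, and on all points outside the chosen cells. The pairs $(L_i,s_i)$ are now independent. Each $s_i$ is a function of the first $j$ marked points of its own cell, ordered by $d(\cdot,X_i)$. Lemma A.1 gives $\mathbb EY_i(r)\ge V_*$ for every fixed $r$.

Let $\xi_i$ be independent random signs. By symmetrization,

$$\mathbb E\sup_r\Big|\sum_i\big(Y_i(r)-\mathbb EY_i(r)\big)\Big|\le2\,\mathbb E\sup_r\Big|\sum_i\xi_iY_i(r)\Big|\le4b\sqrt q.$$

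For the last inequality, fix the pairs $(L_i,s_i)$ and sort them by $s_i$. Each sum is then a partial sum of the independent centered terms $\xi_i(1-cL_i)$, and Doob's $L^2$ inequality applies.

Eq. (8) now gives

$$\mathbb EV\ge V_*-\frac{4b}{\sqrt q}-\frac{bjq}{K'}=V_*-O(K^{-1/3}).$$

Adding the costs of Steps 2 and 3 proves Eq. (7). ∎

### B. Proof of Theorem V.2

**Miss rate.** We use the argument of [1, Theorem V.1]. Condition on $D_G$ and add a new state $x_{N+1}\sim F$. Score each of the $N+1$ states against the other $N$, giving exchangeable scores $s_1,\dots,s_{N+1}$. With probability at least $k/(N+1)\ge1-\epsilon$, the score $s_{N+1}$ is at most the $k$th smallest of $s_1,\dots,s_N$. Adding a state cannot increase a $j$th smallest value, so $s_i\le\alpha_i$ for $i\le N$. Hence $s_{N+1}\le\alpha_{(k)}$ on that event.

**Local limit.** Let $f,g$ be the densities, let $\omega_p$ be the volume of the unit ball, and put $\theta=m/M$. Fix a Lebesgue point $x$ of both densities with $f(x)+g(x)>0$. Almost every point under either distribution has this property. Write $L(x)=f(x)/g(x)\in[0,\infty]$ and $P_j(\infty)=1$.

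The $G$-probability of the ball of radius $R(x)$ about $x$ is the $m$th order statistic of $M$ uniform variables. Since $m\to\infty$, its ratio to $\theta$ tends to $1$ in probability. Since $\theta\to0$, the radius $R(x)$ is bounded in probability, and Lebesgue differentiation gives

$$\omega_pR(x)^p/\theta\to1/g(x)\quad\text{in probability}.\tag{9}$$

This includes $g(x)=0$, because in that case any ball about $x$ of volume $O(\theta)$ has $G$-probability $o(\theta)$.

Fix $t>0$ and set $z=(t/(N\theta))^{1/p}$, which tends to $0$. Let $S_x=\{x'\mid d(x',x)\le z\}$. The function $R$ is $1$-Lipschitz. So $S_x$ lies between the balls about $x$ of radii $zR(x)/(1+z)$ and $zR(x)/(1-z)$. These radii tend to $0$ in probability, and Eq. (9) gives

$$NF(S_x)\to tL(x)\quad\text{in probability}.$$

The event $s(D;x)\le z$ says that $S_x$ contains at least $j$ error states. Applying the Poisson limit for binomial counts, conditionally on $D_G$, yields

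$$\Pr\big[N\theta\,s(D;x)^p\le t\big]\to P_j(tL(x)).\tag{10}$$

Now take two distinct such points $x,y$. With probability tending to one, $S_x$ and $S_y$ are disjoint, and in particular $y\notin S_x$ and $x\notin S_y$. By the Poisson limit for multinomial counts, the joint probability of the two events tends to the product of their limits. The same holds with $N-2$ error states.

**Cutoff.** Consider the fraction of indices $i$ with $N\theta\alpha_i^p\le t$. Integrating the one-point and two-point limits against $F$ shows that its mean tends to $\int P_j(tL)\,dF=1-B(t)$ and its variance tends to $0$.

We have $k/N\to1-\epsilon$. Also $B(t)<\epsilon$ for $t>t_\epsilon$, and $B(t)>\epsilon$ for $0<t<t_\epsilon$. Hence $N\theta r^p\to t_\epsilon$ in probability.

Finally, integrate Eq. (10) against $G$. This gives $\limsup\mathrm{FA}\le A(t)$ for all $t>t_\epsilon$, and $\liminf\mathrm{FA}\ge A(t)$ for all $0<t<t_\epsilon$. Since $A$ is continuous and $A(0)=0$, we conclude that $\mathrm{FA}\to A(t_\epsilon)$. ∎

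### C. Proof of Theorem VI.1

Write $P=P_j$.

**Part (a).** By Theorem V.2, it suffices to show that $\eta^*(\epsilon)\le\eta$ implies $\eta_j(\epsilon)\le\Phi_j(\eta)$. This is trivial if $t_\epsilon=0$, so assume $t_\epsilon>0$ and put $U=t_\epsilon L$.

Choose a test $\phi$ with miss rate at most $\epsilon$ and $\int\phi\,dG=\eta$, enlarging an optimal test if necessary. Then $\int(1-\phi)L\,dG\le\epsilon=B(t_\epsilon)$, which rearranges to

$$\int(1-\phi)\,UP(U)\,dG\le\int\phi\,U(1-P(U))\,dG.\tag{11}$$

Regard $uP(u)$ and $u(1-P(u))$ as functions of $P(u)\in[0,1)$. Their derivatives are

$$u+\frac{P(u)}{P'(u)}=u+\int_0^u\Big(1-\frac yu\Big)^{j-1}e^{y}\,dy,$$

$$-u+\frac{1-P(u)}{P'(u)}=-u+\int_0^\infty\Big(1+\frac yu\Big)^{j-1}e^{-y}\,dy.$$

The first derivative increases with $u$ and the second decreases. So the first function is convex and the second is concave.

Define $u,v$ by

$$(1-\eta)P(u)=\int(1-\phi)P(U)\,dG,\qquad \eta P(v)=\int\phi P(U)\,dG.$$

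Applying Jensen's inequality to each side of Eq. (11) shows that $(u,v)$ is feasible in Eq. (6). Its objective value is $A(t_\epsilon)$, which proves (a).

**A family of lower bounds.** Let $u,v>0$ satisfy the constraint in Eq. (6) with equality, and put

$$\bar\epsilon(u,v)=\frac{(1-\eta)u}{(1-\eta)u+\eta v}=\frac{1-P(v)}{1-P(v)+P(u)}.$$

We claim that

$$\epsilon<\bar\epsilon(u,v)\quad\Longrightarrow\quad W_j(\epsilon,\eta)\ge(1-\eta)P(u)+\eta P(v).\tag{12}$$

Set $t_0=(1-\eta)u/\epsilon$. Consider the law under which $L=u/t_0$ with probability $1-\eta$ and $L=v/t_0$ with probability $\eta$. Its mean is $\epsilon/\bar\epsilon(u,v)<1$. The equality constraint gives $B(t_0)=(1-\eta)u/t_0=\epsilon$. The frontier of this law is thus $(1-\eta)P(u)+\eta P(v)$.

We approximate it by profiles. Take positive rational weights summing to one, with $w_1\downarrow1-\eta$, $w_2\to\eta$, and $w_3\to0$. Set

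$$l_1=\frac{\epsilon}{w_1},\qquad l_2=\frac v{t_0},\qquad l_3=\frac{1-\epsilon-w_2l_2}{w_3}.$$

The numerator of $l_3$ tends to $1-\epsilon/\bar\epsilon(u,v)>0$, so $l_3\to\infty$. Alerting on labels $2$ and $3$ has miss rate $\epsilon$ and false alarm rate $1-w_1\le\eta$. These profiles therefore have $\eta^*(\epsilon)\le\eta$.

For each $t>0$, their values $A(t)$ and $B(t)$ converge to those of the two-point law. The functions are monotone, their limits are continuous, and the limiting $B$ is strictly decreasing. So the frontiers converge as well.

Now fix a design and one of these profiles. Apply Theorem V.1 with $G$ uniform on the unit cube. Since $\mathcal F_K$ is finite, some member has $\limsup_N\mathrm{FA}\ge\eta_j(\epsilon)-C_0K^{-1/3}$. Letting $K\to\infty$ and then passing along the profiles proves Eq. (12).

**Parts (b) and (c).** For each $v>0$, the best $u$ in Eq. (6) is the unique one that makes the constraint an equality. The objective is then continuous in $v$ and equals

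$$\eta+\eta\,(1-P(v))\,(v/u-1).$$

We have $u\to0$ both as $v\to0$ and as $v\to\infty$. Hence the objective tends to $0$ as $v\to0$, tends to $\eta$ as $v\to\infty$, and exceeds $\eta$ for large $v$. So it has a maximizer with $u,v>0$. Define $\epsilon_0(j,\eta)$ as $\bar\epsilon(u,v)$ at such a maximizer. Part (a) and Eq. (12) give the equality in (b).

Now let $\eta\to0$ with $j$ fixed. Since $uP(u)\le\kappa_j\eta/(1-\eta)$, we have $u\to0$ uniformly in $v$. Thus $P(u)=(1+o(1))u^j/j!$, and so $P(u)^{j+1}=(1+o(1))(uP(u))^j/j!$. Uniformly in $v$, the objective is

$$(1+o(1))\Big(\frac{[\eta\,v(1-P(v))]^j}{j!}\Big)^{1/(j+1)}+O(\eta).$$

This gives the asymptotic formula in (c) for $\Phi_j$. It also shows that $v(1-P(v))\to\kappa_j$ at the maximizers, so these values of $v$ stay bounded. Since $P(u)\to0$, we get $\epsilon_0(j,\eta)\to1$.

For fixed $\epsilon$, it follows that $W_j=\Phi_j$ for all small $\eta$. Finally, $\kappa_1=\max_v ve^{-v}=1/e$.

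**Part (d).** Markov's inequality gives $v(1-P(v))\le j$. We also have $P(u)\le u^j/j!$ and $j!\ge(j/e)^j$. Every feasible pair therefore satisfies

$$P(u)^{j+1}\le\frac{(uP(u))^j}{j!}\le\Big(\frac{e\eta}{1-\eta}\Big)^j.$$

Hence $\Phi_j(\eta)\le\eta+e\,\eta^{j/(j+1)}\le4\,\eta^{j/(j+1)}$.

For the lower bound, take $v=j/2$ and choose $u$ to make the constraint an equality. Markov's inequality for a Poisson variable gives $P(j/2)\le1/2$. Thus $\bar\epsilon(u,v)>1/3$ and, for $\eta\le1/2$,

$$\eta j/4\le uP(u)\le j/2.$$

Markov's inequality for $\Gamma_j$ gives $P(2j)\ge1/2$, so $u<2j$. Using $P(u)\ge e^{-u}u^j/j!$ and $j!\le j^j$, we obtain

$$P(u)^{j+1}\ge e^{-2j}\,\frac{(uP(u))^j}{j^j}\ge\Big(\frac\eta{4e^2}\Big)^j.$$

Eq. (12) now gives $W_j\ge P(u)/2\ge\eta^{j/(j+1)}/(8e^2)$, and $8e^2<60$. ∎

### D. Proof of Theorem VI.2

Let $E_1,E_2$ be independent standard exponential variables, and define

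$$Z=\Big(\frac{E_1}{\omega_p}\Big)^{2/p}-\Big(\frac{E_2}{\rho\eta\,\omega_p}\Big)^{2/p}.$$

Then $\Pr[Z>0]=\rho\eta/(1+\rho\eta)>\epsilon$. Fix $\tau>0$ with $\Pr[Z>\tau]>\epsilon$. Take $\gamma\in(0,\epsilon/2)$ small enough that $(1-\gamma)\Pr[Z>\tau]>\epsilon$.

Let $Q_1,Q_2$ be disjoint closed cubes of volumes $1$ and $\gamma^2$, and set

$$F=(1-\gamma)\,\mathrm{Unif}(Q_1)+\gamma\,\mathrm{Unif}(Q_2),\qquad G=\eta\,\mathrm{Unif}(Q_1)+(1-\eta)\,\mathrm{Unif}(Q_2).$$

Alerting on $Q_1$ shows that $\eta^*(\epsilon/2)\le\eta$.

At an interior point $x$ of $Q_1$, the Poisson limit gives

$$N^{2/p}s(D;x)\ \Rightarrow\ \Big(\frac{E_1}{(1-\gamma)\omega_p}\Big)^{2/p}-\Big(\frac{E_2}{\rho\eta\,\omega_p}\Big)^{2/p}\ \ge\ Z.$$

The limit has a continuous law. The limits at two distinct points are independent, because they come from counts in disjoint shrinking balls.

The mean and variance argument of Appendix B therefore applies to the fraction of indices with $x_i\in Q_1$ and $N^{2/p}\alpha_i>\tau$. This fraction converges in probability to a number at least $(1-\gamma)\Pr[Z>\tau]>\epsilon$. Hence $r>\tau N^{-2/p}$ with probability tending to one.

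On that event, $C$ contains every point within distance $\sqrt\tau\,N^{-1/p}$ of an error state. The density of $F$ on $Q_2$ is $1/\gamma$. So the probability that a uniform point of $Q_2$ is flagged has limit inferior at least $1-\exp(-\omega_p\tau^{p/2}/\gamma)$.

On $Q_1$, the miss guarantee implies that a uniform point is flagged with probability at least $1-\epsilon/(1-\gamma)$. Combining the two cubes,

$$\liminf_{N\to\infty}\mathrm{FA}\ \ge\ (1-\eta)\big(1-e^{-\omega_p\tau^{p/2}/\gamma}\big)+\eta\Big(1-\frac\epsilon{1-\gamma}\Big).$$

Since $\tau$ does not depend on $\gamma$, the right side tends to $1-\eta\epsilon$ as $\gamma\to0$. ∎
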